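# At High Power, Feedback Noise Acts as Delay on Colored Gaussian Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stationary Gaussian channel whose output returns to the encoder, uncoded, through additive stationary Gaussian noise. Both noise spectra are assumed bounded above and away from zero. As the power $P$ grows, the gain from noiseless feedback is $O(P^{-1/2})$. We find the exact coefficient of $P^{-1/2}$ when the feedback noise has variance $P^{-a+o(1)}$, for every $a$ other than the critical values $a_d=2^{d-1}/(2^d-1)$, that is, $1,\frac23,\frac47,\frac8{15},\dots$. The answer is a staircase. For $a>1$ the coefficient is the noiseless one. For $a_d<a<a_{d-1}$ it is that of noiseless feedback with $d$ times the loop delay. For $a\le\frac12$ it is zero. The converse covers arbitrary nonlinear encoders. It is matched by a scheme in which the terminals spend $d$ round trips agreeing on a quantized noise sample.

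## I. Introduction

A message $M$ is sent over the channel
$$Y_i=X_i+W_i,\qquad i=1,2,\dots,$$
and the encoder observes
$$Z_i=Y_i+\sigma V_i,\qquad i=1,2,\dots$$
The noises $W$ and $V$ are independent, zero-mean, stationary and Gaussian. Throughout, their spectral densities $S_W$ and $S_V$ are fixed, bounded, and bounded away from zero. The input $X_i$ is a function of $(M,Z^{i-\tau})$, where the integer $\tau\ge1$ is the loop delay. The usual model has $\tau=1$. Averaged over the message and the noises, the input satisfies
$$\frac1n\sum_{i=1}^n\mathbb EX_i^2\le P .$$
We write $C(P,\sigma,\tau)$ for the capacity. Our question is how clean the feedback link must be for the benefit of feedback to survive.

The two extreme cases are well understood. Let $\psi(z)=\sum_{k\ge0}\psi_kz^k$ be the outer (minimum-phase) spectral factor of $S_W$, with $\psi_0>0$, and let $s_W=\mathbb EW_i^2$. Without feedback, water-filling gives, for $P\ge\sup S_W$,
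$$C_0(P)=\frac12\log\frac{P+s_W}{\psi_0^2}.$$
With noiseless feedback, Cover and Pombra [3] showed that linear Gaussian inputs are optimal, and Kim [4] derived a stationary variational formula; see also [5]. Delayed noiseless feedback is treated in [6]. The gain over $C_0$ vanishes as $P\to\infty$ [7], and the formulas of [4] for first-order noise show that it does so like $P^{-1/2}$.

Much less is known for $\sigma>0$. Li and Elia bounded the rates of linear schemes in [2]. In [1] they bounded the capacity by a convex program and conjectured that this bound is tight. Their computations suggested that the gain is sensitive to the feedback noise and nearly shuts off as that noise grows. The capacity is listed as open in [8]. Most other work concerns white forward noise, where feedback can improve reliability but not capacity [9]–[12].

In this paper we determine the leading term of the gain at high power. Define
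$$\Gamma_k=\sup\Big\{\sum_{j\ge k}\psi_jg_j:\ g(z)=\sum_{j\ge k}g_jz^j,\ g_j\in\mathbb R,\ \sup_{|z|<1}|g(z)|\le1\Big\},\tag{1}$$
$$\beta_d=2-2^{1-d},\qquad a_d=1/\beta_d .$$
Let $\sigma^2=P^{-a+o(1)}$. Theorem 4 states that
$$\lim_{P\to\infty}\sqrt P\,\big(C(P,\sigma,\tau)-C_0(P)\big)=
\begin{cases}\Gamma_\tau,&a>1,\\ \Gamma_{d\tau},&a_d<a<a_{d-1},\ d\ge2,\\ 0,&a\le\frac12.\end{cases}\tag{2}$$
The number $\Gamma_k$ is the coefficient for noiseless feedback with delay $k$, as one expects from linearizing the Cover–Pombra program. What is new is the location of the thresholds, and the fact that between them the noise multiplies the delay by an integer. We do not determine the limit at $a=a_d$.

The exponents have a simple explanation. To earn a gain of order $P^{-1/2}$, the encoder must let past noise change its input by about $\sqrt P$. The decoder must know which change was made. A hard decision on the feedback leaves the decoder in doubt with probability about $\sigma$. The encoder can instead send a weak, soft version of its decision, with a transition region of width $\delta$, and decide one round trip later from what comes back. The soft signal costs about $\sigma^2/\delta$ nats and reduces the remaining cost by the factor $\delta$. The cost of $d$ round trips therefore obeys
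$$\mathrm{cost}_d\approx\min_\delta\big(\sigma^2/\delta+\delta\,\mathrm{cost}_{d-1}\big)\approx\sigma^{\beta_d}.$$
The thresholds are the points where this equals $P^{-1/2}$. Section III shows that no encoder can improve these exponents.

Several ingredients have precedents. Quantizing a signal so that a noisy observer can recover it goes back to Witsenhausen [13]. Quantization and modulo operations on a feedback link appear in [11] and [12]. Resolving a borderline decision in stages resembles the cascaded synchronizers of digital circuits. We also use a randomized Rosenblatt transformation [14] and a telescoping argument of Lindeberg type. The same numbers $a_d$ occur in a different problem, batched bandits [15].

*Notations:* Logarithms are natural. We write $x^i=(x_1,\dots,x_i)$ and omit the superscript for a whole block of length $n$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Frobenius norm is $\|\cdot\|_F$. The Toeplitz matrix $\mathbf T_n(g)$ has entries $g_{i-j}$. The relation $\lesssim$ hides constants that do not depend on $n$, $P$, $\sigma$ or the encoder.

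## II. Preliminaries

This section collects the definitions and standard facts used later. Lemmas 1 and 2 are proved in the Appendix.

**Definition 1.** An *$n$-block scheme* consists of a random element $M$, independent of $(W,V)$, and measurable maps $X_i=f_i(M,Z^{i-\tau})$ with $\mathbb E|X|^2\le nP$. The $n$-block capacity $C_n$ is the supremum of $\frac1nI(M;Y)$ over these schemes.

**Lemma 1.** *$C(P,\sigma,\tau)=\lim_nC_n$, and this quantity is nonincreasing in $\sigma$.*

Let $\boldsymbol\Psi$ be the lower triangular Cholesky factor of the covariance of $W$. Put $N=\boldsymbol\Psi^{-1}W$, and let a tilde denote multiplication by $\boldsymbol\Psi^{-1}$. Then $N$ is standard Gaussian and
$$\tilde Y=\tilde X+N,\qquad\tilde Z=\tilde Y+\sigma\tilde V .$$
Each $\tilde X_i$ is a function of $(M,\tilde Z^{i-\tau})$.

**Lemma 2.** *The matrices $\boldsymbol\Psi$, $\operatorname{Cov}\tilde V$ and their inverses have operator norms bounded uniformly in $n$. Moreover, $\|\boldsymbol\Psi-\mathbf T_n(\psi)\|_F=o(\sqrt n)$, and $\frac1nh(W)$ decreases to $\frac12\log(2\pi e\psi_0^2)$.*

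**Definition 2.** The *leakage* of a scheme is $\lambda=\frac1nI(V;Y\mid M)$.

Call a map *unit triangular* if it has the form $w\mapsto(w_i+u_i(w^{i-1}))_i$ with measurable $u_i$. Such a map is a bijection and preserves Lebesgue measure, by Fubini's theorem. Given $(M,V)$, the map $W\mapsto Y$ is unit triangular. Hence $h(Y\mid M,V)=h(W)$, and
$$I(M;Y)=h(Y)-h(W)-n\lambda,\tag{3}$$
$$n\lambda=\sum_{j=1}^n\big[h(\tilde Y_j\mid M,\tilde Y^{j-1})-h(N_j)\big].\tag{4}$$
Every term in (4) is nonnegative, because $N_j$ is independent of $(M,\tilde Y^{j-1},\tilde X_j)$.

**Definition 3.** The Hellinger distance between two densities is $\operatorname{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$.

We use the following elementary properties; see [16] for background.

1. Passing to marginals does not increase $\operatorname{Hel}$, and $\operatorname{Hel}^2(p,q)\le D(p\|q)$.
2. For Gaussians with identity covariance and means differing by $\Delta$, we have $\operatorname{Hel}^2=2(1-e^{-|\Delta|^2/8})$. This lies between $\frac15\min(|\Delta|^2,1)$ and $\frac14|\Delta|^2$.
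3. $|\mathbb E_pG-\mathbb E_qG|\le\operatorname{Hel}(p,q)\,(2\mathbb E_pG^2+2\mathbb E_qG^2)^{1/2}$.
4. If $0\le G\le1$, then $\mathbb E_pG\le2\mathbb E_qG+2\operatorname{Hel}^2(p,q)$.

## III. A Leakage Bound for N-block Schemes

We now show that a large response to a noise sample within $s$ round trips forces leakage of order $\sigma^{\beta_s}$. We first prove an inequality for densities that are nearly invariant under small translations (Lemma 3). We then show that small leakage implies this near invariance (Theorem 1). Note that
$$\beta_0=0,\qquad\beta_s=1+\beta_{s-1}/2 .$$

In both statements, $k\ge\tau$, $s=\lfloor k/\tau\rfloor$ and $0<\sigma\le1$. The function $F:\mathbb R\to[-1,1]$ is $\ell$-Lipschitz with $\ell\le1$. Constants may depend on $k$.

**Lemma 3.** *Let $q(z)=\prod_{l=0}^k\varphi(z_l-m_l)$, where $m_l$ is any measurable function of $z_0,\dots,z_{l-\tau}$. Suppose that $\omega\ge\sigma^2+\ell^2$ and that*
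$$\operatorname{Hel}^2\big(q,\,q(\cdot-\sigma e_j)\big)\le\omega$$
*for every coordinate vector $e_j$. Then*
$$\big|\mathbb E_q[F(z_k)(z_0-m_0)]\big|\lesssim\omega\,\sigma^{-\beta_s}.$$

*Proof.* Let $u_l=\mathbb E_q[F(z_k)\mid z_0,\dots,z_l]$, with $u_{-1}=\mathbb E_qF(z_k)$. Define
$$w_l(t)=\int u_l\,\varphi(z_l-m_l-t)\,dz_l,\qquad\rho_l=w_l'(0).$$
These depend on $z_0,\dots,z_{l-1}$. We have $w_l(0)=u_{l-1}$ and
$$\rho_l=\mathbb E_q[F(z_k)(z_l-m_l)\mid z_0,\dots,z_{l-1}].$$
Our task is to bound $|\rho_0|$.

Since $|u_l|\le1$, each of $|w_l|$, $|w_l'|$ and $|w_l''|$ is at most $1$. Writing $\bar t=\min(|t|,1)$, we get
$$|w_l(t)-w_l(0)|\le|\rho_l|\,\bar t+2\bar t^{\,2}.\tag{5}$$
The Lipschitz bound gives $|\rho_k|\le\ell$. For $k-\tau<l<k$, the mean $m_k$ is determined before time $l$, so $\rho_l=0$. Thus
$$\mathbb E_q\rho_l^2\le\omega\qquad(l>k-\tau).\tag{6}$$

Fix $j\le k-\tau$ and put $q'=q(\cdot-\sigma e_j)$. Under $q'$, the conditional law of $z_l$ given its past is Gaussian with variance $1$ and some mean $m_l+\Delta_l$. Here $\Delta_j=\sigma$, and $\Delta_l=0$ for all other $l<j+\tau$.

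To bound the remaining $\Delta_l$, draw $z_0,\dots,z_{l-1}$ from $q'$ and then $z_l$ from the conditional law under $q$. The resulting density is within $\sqrt\omega$ of the corresponding marginal of $q$, by property 1. It is therefore within $2\sqrt\omega$ of the marginal of $q'$. Properties 2 and 4 give
$$\mathbb E_{q'}\bar\Delta_l^2\le20\,\omega,\qquad\mathbb E_{q'}\rho_l^2\le2\mathbb E_q\rho_l^2+2\omega.\tag{7}$$

Let $\chi=\operatorname{sign}\rho_j$. The function $\chi\,(F(z_k)-u_{j-1})$ has mean zero under $q$. It does not involve $z_j$, so it also has mean zero under $q'$. Telescoping,
$$0=\sum_{l=j}^k\mathbb E_{q'}[\chi(u_l-u_{l-1})]=\sum_{l=j}^k\mathbb E_{q'}\big[\chi\,(w_l(\Delta_l)-w_l(0))\big].$$
The term $l=j$ is at least $\sigma\mathbb E_q|\rho_j|-\sigma^2/2$. Bound the other terms by (5), (7) and the Cauchy–Schwarz inequality. This yields
$$\sigma\,\mathbb E_q|\rho_j|\lesssim\omega+\sum_{l=j+\tau}^k\sqrt{\omega\,\mathbb E_q\rho_l^2}.\tag{8}$$

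We now show by backward induction that $\mathbb E_q\rho_j^2\lesssim\omega\sigma^{-\beta_r}$, where $r=\lfloor(k-j)/\tau\rfloor$. For $r=0$ this is (6). For $r\ge1$, every index $l$ in (8) has $\lfloor(k-l)/\tau\rfloor\le r-1$. Therefore
$$\mathbb E_q\rho_j^2\le\mathbb E_q|\rho_j|\lesssim\omega\,\sigma^{-1-\beta_{r-1}/2}=\omega\,\sigma^{-\beta_r}.$$
The bound on $\mathbb E_q|\rho_j|$ at $j=0$ is the lemma. ∎

**Theorem 1.** *Every $n$-block scheme satisfies*
$$\frac1n\sum_{i=1}^{n-k}\big|\mathbb E[F(\tilde Y_{i+k})N_i]\big|\lesssim\sigma^{-\beta_s}\,(\lambda+\sigma^2+\ell^2).$$

*Proof.* Fix $i$ and condition on a value of $\mathcal F_i=(M,N^{i-1},\tilde V^{i-1})$. Relabel the times $i,\dots,i+k$ as $0,\dots,k$. Let $y$ be $\tilde Y$ on this window, and let $v$ be $\tilde V$ on the window minus its conditional mean.

On the window, $N$ is still standard Gaussian and independent of $v$. By Lemma 2, the covariance $\boldsymbol\Sigma$ of $v$ lies between fixed positive multiples of the identity. The inputs have the form $\tilde X_l=m_l(y+\sigma v)$, where $m_l$ uses only coordinates up to $l-\tau$. Let $q$ be the density of Lemma 3 for these functions.

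Given $v$, the density of $y$ is
$$p_v(y)=\prod_l\varphi\big(y_l-m_l(y+\sigma v)\big).$$
The unit triangular map $y\mapsto y-m(y+\sigma v)$ carries $p_v$ and $q(\cdot+\sigma v)$ to Gaussians with identity covariance and means $0$ and $-\sigma v$. Hence
$$\operatorname{Hel}\big(p_v,\,q(\cdot+\sigma v)\big)\le\sigma|v|/2.\tag{9}$$

Let $J_i$ be the mutual information between $v$ and $y$ at this value of $\mathcal F_i$, and let $\bar p=\mathbb Ep_v$. Property 1 gives $\mathbb E\operatorname{Hel}^2(p_v,\bar p)\le J_i$. For an independent copy $v'$, the triangle inequality and (9) then give
$$\mathbb E\operatorname{Hel}^2\big(q(\cdot+\sigma v),\,q(\cdot+\sigma v')\big)\lesssim J_i+\sigma^2 .$$
Let $f$ be the unitary Fourier transform of $\sqrt q$. By Plancherel's theorem, the left side equals
$$2\int\big(1-e^{-\sigma^2\theta^T\boldsymbol\Sigma\theta}\big)|f(\theta)|^2d\theta\gtrsim\int\min(1,\sigma^2|\theta|^2)\,|f(\theta)|^2d\theta .$$
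On the other hand,
$$\operatorname{Hel}^2\big(q,q(\cdot-\sigma e_j)\big)=2\int(1-\cos\sigma\theta_j)\,|f(\theta)|^2d\theta,$$
which is at most four times the preceding integral. So Lemma 3 applies with $\omega$ a constant multiple of $J_i+\sigma^2+\ell^2$.

It remains to pass from $q$ to the true law. Put $G(z)=F(z_k)(z_0-m_0)$. By (9) and property 3,
$$|\mathbb EG(y+\sigma v)-\mathbb E_qG|\lesssim\sigma .$$
Also $|G(y+\sigma v)-F(y_k)N_0|\le\sigma|v_0|+\sigma|v_k||N_0|$. Since $\sigma\le\sigma^{2-\beta_s}$, we obtain, in the original labels,
$$\big|\mathbb E[F(\tilde Y_{i+k})N_i\mid\mathcal F_i]\big|\lesssim\sigma^{-\beta_s}(J_i+\sigma^2+\ell^2).$$

Finally,
$$\begin{aligned}\sum_i\mathbb EJ_i
&\overset{(a)}=\sum_i\big[h(\tilde Y_i,\dots,\tilde Y_{i+k}\mid\mathcal F_i)-(k+1)h(N_1)\big]\\
&\overset{(b)}\le\sum_i\sum_{j=i}^{i+k}\big[h(\tilde Y_j\mid M,\tilde Y^{j-1})-h(N_j)\big]\\
&\overset{(c)}\le(k+1)\,n\lambda .\end{aligned}\tag{10}$$
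Step (a) holds because, given $v$, the map from noise to output on the window is unit triangular. Step (b) holds because $\mathcal F_i$ determines $(M,\tilde Y^{i-1})$. Step (c) uses (4) and the nonnegativity of its terms. Averaging over $\mathcal F_i$ and $i$ completes the proof. ∎

**Remark 1.** No smoothness, finite memory or time invariance is assumed of the encoder. Each round trip contributes one square root in (8), and this produces the exponents $\beta_s$.

## IV. The Capacity at High Power

We now turn Theorem 1 into an upper bound on the capacity (Theorem 2), construct a matching scheme (Theorem 3), and combine the two (Theorem 4). The noise level $\sigma$ is a function of $P$, and
$$\mathcal G(P)=\sqrt P\,\big(C(P,\sigma,\tau)-C_0(P)\big)\ge0 .$$

**Theorem 2.** *For every choice of $\sigma\ge0$, $\limsup_{P\to\infty}\mathcal G(P)\le\Gamma_\tau$. If $d\ge2$ and $\sqrt P\,\sigma^{\beta_{d-1}}\to\infty$, then $\limsup_{P\to\infty}\mathcal G(P)\le\Gamma_{d\tau}$.*

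*Proof.* By Lemma 1 we may replace $\sigma$ by $\min(\sigma,P^{-1/4})$. This preserves the hypothesis, since $\beta_{d-1}<2$. For each $P$, choose $n\ge P$ and a scheme with $\frac1nI(M;Y)\ge C-1/P$. Define
$$\mathbf R=\frac{\mathbb E[XN^T]}{\sqrt P},\qquad\gamma=\frac{\mathbb E[X^TW]}{n\sqrt P}=\frac1n\operatorname{tr}(\boldsymbol\Psi^T\mathbf R).$$
The power constraint gives $\|\mathbf R\|_F^2\le n$ and $|\gamma|\le\sqrt{s_W}$.

*Step 1: the leakage is small.* By (3), Lemma 2 and the Gaussian bound on $h(Y)$,
$$C-\frac1P\le\frac12\log\frac{P+s_W+2\sqrt P\gamma}{\psi_0^2}-\lambda\le C_0+\frac{\sqrt P\,\gamma}{P+s_W}-\lambda .$$
Since $C\ge C_0$, it follows that
$$\mathcal G(P)\le\gamma+o(1),\qquad\lambda\lesssim P^{-1/2}.\tag{11}$$

*Step 2: $\mathbf R$ is nearly a contraction.* Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $\mathbb E[YY^T]/P$. Their mean is at most $1+o(1)$. By (3), $\frac1nh(Y)\ge\frac12\log(2\pi eP)-1/P$, so the mean of $\log\kappa_i$ is at least $-2/P$. Hence
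$$\sum_i(\kappa_i-1-\log\kappa_i)=o(n),$$
and therefore $\sum_i(\kappa_i-1)_+=o(n)$.

The matrix $\mathbf R'=\mathbb E[YN^T]/\sqrt P=\mathbf R+\boldsymbol\Psi/\sqrt P$ satisfies $\mathbf R'\mathbf R'^T\preceq\mathbb E[YY^T]/P$. Truncating its singular values at $1$ shows that $\mathbf R$ is the sum of a contraction and a matrix of Frobenius norm $o(\sqrt n)$.

*Step 3: the limiting filter.* Pass to a sequence along which $\mathcal G$ tends to its upper limit and each diagonal average $\frac1n\sum_i\mathbf R_{i+k,i}$ converges, say to $g_k$.

For a trigonometric polynomial $p$, the matrix $\mathbf T_n(p)$ is the integral of $p$ against rank-one matrices of trace norm $n$. Its trace norm is thus at most $n\|p\|_1$, with normalized measure on the circle. Step 2 gives
$$\Big|\sum_kp_kg_k\Big|=\lim\frac1n\big|\operatorname{tr}(\mathbf T_n(p)^T\mathbf R)\big|\le\|p\|_1 .$$
By duality, the $g_k$ are the Fourier coefficients of a function bounded by $1$. Causality gives $g_k=0$ for $k<\tau$.

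Since $\|\mathbf T_n(\psi-p)\|_F\le\sqrt n\|\psi-p\|_2$, Lemma 2 shows that $\gamma\to\sum_k\psi_kg_k$. With (1) and (11), this proves the first claim.

*Step 4: the short lags vanish.* For the second claim it suffices to show that $g_k=0$ for $k<d\tau$. Write $\mathbf R=\boldsymbol\Psi\tilde{\mathbf R}$. Both factors are lower triangular, and the entries of $\boldsymbol\Psi$ are bounded. So it is enough to prove
$$\frac1n\sum_i|\tilde{\mathbf R}_{i+k,i}|\to0\qquad(\tau\le k<d\tau).\tag{12}$$
For these $k$ we have $\sqrt P\,\tilde{\mathbf R}_{i+k,i}=\mathbb E[\tilde Y_{i+k}N_i]$.

Fix $B\ge1$, and let $F(y)$ be $y/(B\sqrt P)$ clipped to $[-1,1]$. Then
$$|y-B\sqrt P\,F(y)|\le|y|^{3/2}(B\sqrt P)^{-1/2}.$$
Apply Theorem 1 to $F$, noting that $\lambda+\sigma^2+\ell^2\lesssim P^{-1/2}$. Apply Hölder's inequality to the remainder, using $\mathbb E|\tilde Y|^2\lesssim nP$. The result is
$$\frac1n\sum_i|\tilde{\mathbf R}_{i+k,i}|\lesssim\frac{B}{\sqrt P\,\sigma^{\beta_{d-1}}}+\frac1{\sqrt B}.$$
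Letting $P\to\infty$ and then $B\to\infty$ proves (12). ∎

The matching scheme has two layers. A weak layer lets the terminals agree on quantized noise samples, and a strong layer uses the agreed values. By subtracting its own inputs from the feedback, the encoder learns $\tilde U=N+\sigma\tilde V$ with delay $\tau$. Let
$$Q(x)=\lfloor L\Phi(x)\rfloor$$
be the quantizer with $L$ equiprobable cells. The next lemma, proved in the Appendix, provides the weak layer.

**Lemma 4.** *Fix $d\ge1$ and $L\ge2$. For all sufficiently small $\sigma>0$ and every $n$, there are functions $X_i^\circ\in\mathbb R$ and $K_i\in\{0,\dots,L-1\}$ of $\tilde U$, $1\le i\le n$, with the following properties.*

1. *$X_i^\circ$ depends only on $\tilde U^{i-\tau}$, and $|X_i^\circ|\lesssim\sqrt{\log(1/\sigma)}$. The index $K_i$ depends only on $\tilde U^{i+(d-1)\tau}$.*
2. *$\Pr\{K_i\ne Q(N_i)\}\to0$ as $\sigma\to0$, uniformly in $n$ and $i\le n-d\tau$.*
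3. *With $Y^\circ=X^\circ+N$,*
$$h(Y^\circ)-h(N)+H(K\mid Y^\circ)\lesssim n\,\sigma^{\beta_d}\log^2(1/\sigma).$$

**Theorem 3.** *If $d\ge1$ and $\sqrt P\,\sigma^{\beta_d}\log^2P\to0$, then $\liminf_{P\to\infty}\mathcal G(P)\ge\Gamma_{d\tau}$.*

*Proof.* By Lemma 1 we may replace $\sigma$ by $\max(\sigma,1/P)$. The hypothesis still holds, and now $\log(1/\sigma)\le\log P$. Fix $L$, and fix $g$ as in (1) with $k=d\tau$ and $\|g\|_\infty<1$. Put $\mathbf T=\mathbf T_n(g)$, whose operator norm is at most $\|g\|_\infty$.

*Step 1: Gaussian variables from the indices.* Let $\pi_i$ be the conditional law of $K_i$ given $K^{i-1}$. Let the $\Theta_i$ be independent uniform variables on $(0,1)$, independent of the noises. Set
$$\zeta_i=\Phi^{-1}\Big(\sum_{l<K_i}\pi_i(l)+\Theta_i\,\pi_i(K_i)\Big).$$
Given $(K^{i-1},\Theta^{i-1})$, the argument is uniform. Hence $\zeta$ is exactly standard Gaussian.

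Let $i\le n-d\tau$. In $K^{i-1}$, replace each $K_l$ with $l\ge i-(d-1)\tau$ by $Q(N_l)$, and call the result $K'$. It is a function of $(N^{i-1},\tilde V)$, so it is independent of the uniform variable $Q(N_i)$. By Lemma 4, $(K^{i-1},K_i)=(K',Q(N_i))$ with probability $1-o(1)$. So the expected total variation distance from $\pi_i$ to the uniform law is $o(1)$.

It follows that $|\Phi(\zeta_i)-\Phi(N_i)|\le2/L$ with probability $1-o(1)$. Both variables are standard normal, so, uniformly in $n$ and $i\le n-d\tau$,
$$\mathbb E(\zeta_i-N_i)^2\le\varepsilon_L+o(1),\tag{13}$$
where $\varepsilon_L\to0$ as $L\to\infty$.

*Step 2: the input.* Let $S$ be Gaussian with covariance $\mathbf I-\mathbf T\mathbf T^T$, independent of everything else. Take
$$M=(\Theta,S),\qquad\xi=\mathbf T\zeta+S,\qquad X=b\,\xi+\boldsymbol\Psi X^\circ .$$
The vector $\xi$ is standard Gaussian. Choose $b>0$ so that $\mathbb E|X|^2=nP$. Then $b=\sqrt P+O(\sqrt{\log P})$.

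The input $X_i$ uses only $M$, $K^{i-d\tau}$ and $X^\circ_1,\dots,X_i^\circ$, so it respects the loop delay. The output is
$$Y=b\,\xi+\boldsymbol\Psi Y^\circ .$$

*Step 3: the leakage.* We have
$$\begin{aligned}h(Y\mid M)&\le h(Y\mid M,K)+H(K)\\
&\overset{(a)}=h(\boldsymbol\Psi Y^\circ\mid K)+H(K)\\
&=h(\boldsymbol\Psi Y^\circ)+H(K\mid Y^\circ)\\
&\overset{(b)}\le h(W)+O(n\sigma^{\beta_d}\log^2P).\end{aligned}$$
Step (a) holds because $\xi$ is a function of $(M,K)$ and $(K,Y^\circ)$ is independent of $M$. Step (b) is Lemma 4. Thus $\lambda=o(P^{-1/2})$, uniformly in $n$.

*Step 4: the output entropy.* Given $(N,\tilde V,\Theta)$, the vectors $Y$ and $b\xi$ are Gaussian with the same covariance, which is at least $b^2(1-\|g\|_\infty^2)\mathbf I$. Their means differ by $\boldsymbol\Psi Y^\circ$. By convexity of relative entropy,
$$D(P_Y\|P_{b\xi})\le\frac{\mathbb E|\boldsymbol\Psi Y^\circ|^2}{2b^2(1-\|g\|_\infty^2)}=O\Big(\frac{n\log P}P\Big).$$
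Consequently
$$\begin{aligned}\frac1nh(Y)&=\frac12\log(2\pi b^2)+\frac{\mathbb E|Y|^2}{2nb^2}-\frac1nD(P_Y\|P_{b\xi})\\
&\ge\frac12\log\Big(2\pi e\Big[P+s_W+\frac2n\mathbb E[X^TW]\Big]\Big)-O\Big(\frac{\log P}P\Big).\end{aligned}$$
The correlation is
$$\mathbb E[X^TW]=b\operatorname{tr}(\mathbf T^T\boldsymbol\Psi)+b\,\mathbb E[W^T\mathbf T(\zeta-N)]+O(n\sqrt{\log P}).$$

Let $n\to\infty$ at fixed $P$. By Lemma 2, $\frac1n\operatorname{tr}(\mathbf T^T\boldsymbol\Psi)\to\sum_k\psi_kg_k$. Bound the second term by (13) and the Cauchy–Schwarz inequality. Then (3) and Lemmas 1 and 2 give
$$\liminf_{P\to\infty}\mathcal G(P)\ge\sum_k\psi_kg_k-\sqrt{s_W\varepsilon_L}.$$
Let $L\to\infty$ and take the supremum over $g$. ∎

We can now state the main result.

**Theorem 4.** *Let $S_W$ and $S_V$ be bounded above and away from zero, and fix $\tau\ge1$. Suppose that*
$$\frac{\log(1/\sigma^2)}{\log P}\to a\in[-\infty,\infty]\qquad(P\to\infty),$$
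*where $\sigma=0$ counts as $a=\infty$. If $a\notin\{a_1,a_2,\dots\}$, then (2) holds. In particular, for $d\ge2$ and $a_d<a<a_{d-1}$,*
$$C(P,\sigma,\tau)=C(P,0,d\tau)+o(P^{-1/2}).$$
*If $a=a_d$, every limit point of $\mathcal G(P)$ lies in $[\Gamma_{(d+1)\tau},\Gamma_{d\tau}]$.*

*Proof.* The hypothesis of Theorem 3 holds when $a>a_d$, and that of Theorem 2 holds when $a<a_{d-1}$. Together with the unconditional bound $\Gamma_\tau$, this gives the first two cases of (2) and the last assertion.

If $a\le\frac12$, Theorem 2 applies for every $d$. Since $\Gamma_k^2\le\sum_{j\ge k}\psi_j^2\to0$, the limit is zero.

For the displayed identity, apply the first case of (2) with $\sigma=0$ and delay $d\tau$. ∎

**Remark 2.** The thresholds depend on neither spectrum, and the heights of the steps depend only on $S_W$ and $\tau$. Theorems 2 and 3 locate each threshold in $\sigma$ to within a power of $\log P$.

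## V. Examples and Comparisons

In this section $\tau=1$. The feedback SNR is of order $P/\sigma^2=P^{1+a+o(1)}$. So $1+a$ is the limiting ratio of feedback SNR to forward SNR in decibels.

*First-order noise.* Let $\psi(z)=(1+\alpha z)/(1-\mu z)$, with $|\alpha|,|\mu|<1$ and $\alpha+\mu\ne0$. For $g=z^kf$, the sum in (1) equals $(\alpha+\mu)\mu^{k-1}f(\mu)$. Hence
$$\Gamma_k=|\alpha+\mu|\,|\mu|^{k-1}.$$
The value $\Gamma_1$ agrees with the expansion of the noiseless formula in [4]. The limiting fraction of the noiseless gain that survives is as follows.

| Ratio of SNRs in dB | Fraction of the gain |
|---|---|
| above $2$ | $1$ |
| between $5/3$ and $2$ | $\lvert\mu\rvert$ |
| between $11/7$ and $5/3$ | $\lvert\mu\rvert^2$ |
| between $23/15$ and $11/7$ | $\lvert\mu\rvert^3$ |
| $\vdots$ | $\vdots$ |
| at most $3/2$ | $0$ |

For $\mu\ne0$ there are infinitely many distinct steps.

*Moving-average noise.* If $\psi$ is a polynomial of degree $q\ge1$, then $\Gamma_q=|\psi_q|$ and $\Gamma_{q+1}=0$. The leading term of the gain therefore shuts off at $a=a_q$. For the first-order moving average studied numerically in [1], all of the leading term survives when the SNR ratio exceeds $2$, and none of it survives when the ratio is below $2$. If $\psi$ is not a polynomial, every $\Gamma_k$ is positive, and a positive fraction survives exactly when $a>\frac12$.

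*The Li–Elia bound.* The bound $\bar C$ of [1] is the noiseless variational formula with $S_W+\sigma^2S_V$ in place of $S_W$ in the power constraint. If $S_V\le cS_W$, then
$$C\big(P/(1+c\sigma^2),0,1\big)\le\bar C\le C(P,0,1).$$
So $\sqrt P(\bar C-C_0)\to\Gamma_1$ for every $a>\frac12$. To this order the bound is exact for $a>1$. It exceeds the capacity on every step with $\Gamma_d<\Gamma_1$.

*Linear schemes.* Let $R(P,\sigma)$ be the upper limit in $n$ of the best $n$-block rate $\frac1nI(S;Y)$ of the inputs $X=S+\mathbf B(W+\sigma V)$. Here $S$ is Gaussian and independent of the noises, and $\mathbf B$ is strictly lower triangular [2].

**Corollary 1.** *If $\tau=1$ and $\sigma^2P^{3/2}\to\infty$, then $\limsup_{P\to\infty}\sqrt P\,(R-C_0)\le\Gamma_2$.*

*Proof.* Since $R\ge C_0$, Steps 1–3 of the proof of Theorem 2 apply to nearly optimal linear schemes, for any $\sigma$. It remains to show that $g_1=0$.

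Given $\mathcal F_i$, the input $\tilde X_{i+1}$ is affine in $\tilde Z_i$, with slope $\sqrt P\,\tilde{\mathbf R}_{i+1,i}$. For the window with $k=1$ this gives
$$J_i\gtrsim\min\big(1,\sigma^2P\,\tilde{\mathbf R}_{i+1,i}^2\big).$$
By (10) and (11), for each $\varepsilon>0$ the fraction of indices with $|\tilde{\mathbf R}_{i+1,i}|>\varepsilon$ tends to zero. Since $\|\tilde{\mathbf R}\|_F^2\lesssim n$, (12) holds for $k=1$. ∎

For the first-order moving average and $1<a<\frac32$, linear schemes thus obtain none of the leading term of the gain, while nonlinear schemes obtain all of it.

## VI. Conclusion

For noise spectra bounded above and away from zero, we have found the capacity with passive noisy feedback to within $o(P^{-1/2})$ as $P\to\infty$, for every noncritical noise exponent. Agreeing on a noise sample within $d$ round trips costs $\sigma^{2-2^{1-d}}$ nats, up to logarithmic factors. An optimal encoder waits until this cost is negligible beside the gain, so feedback noise has the effect of a longer delay.

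The shape of the transition at $a=a_d$ is not determined here, nor is the capacity at a fixed power.

## VII. Appendix

### A. Proof of Lemma 1

Fano's inequality gives $C\le\liminf_nC_n$. We show that $C\ge C_n$ for every $n$.

Fix an $n$-block scheme. Its mutual information is finite by (3). Let $\iota(m;y)$ be its information density. Run the scheme on $t$ consecutive blocks with independent copies $M_1,\dots,M_t$, each block using only its own feedback.

Gaussian processes with spectral densities are mixing, so the pairs $(M_j,Y_{(j)})$ form a stationary ergodic sequence. Hence $\frac1t\sum_j\iota(M_j;Y_{(j)})\to I(M;Y)$. For an independent codeword $(M_j')$, conditioning on the outputs gives
$$\mathbb E\exp\sum_j\iota(M_j';Y_{(j)})\le1 .$$
Random coding with a threshold decoder therefore achieves every rate below $\frac1nI(M;Y)$. By the law of large numbers, the average power of the codebook is at most $P+o(1)$ with high probability. Appending $o(t)$ zero inputs restores the constraint.

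For monotonicity, let $\sigma'>\sigma$. An encoder at level $\sigma$ can adjoin an independent copy $V'$ of $V$ to $M$ and add $\sqrt{\sigma'^2-\sigma^2}\,V'$ to its feedback. This simulates any scheme at level $\sigma'$, and $I(M,V';Y)\ge I(M;Y)$. ∎

### B. Proof of Lemma 2

The eigenvalues of a Toeplitz covariance lie between the bounds of its spectral density, which gives the first statement. The entropy limit is the Szegő–Kolmogorov formula [17].

The variable $N_j$ is the normalized error in predicting $W_j$ from $W_1,\dots,W_{j-1}$. Let $N_j^\infty$ be the normalized error from the infinite past. By stationarity and martingale convergence, $\mathbb E(N_j-N_j^\infty)^2\to0$ as $j\to\infty$.

Column $j$ of $\boldsymbol\Psi-\mathbf T_n(\psi)$ is $\mathbb E[W(N_j-N_j^\infty)]$. Its squared norm is at most $\sup S_W\cdot\mathbb E(N_j-N_j^\infty)^2$. Summing over $j$ gives $o(n)$. ∎

### C. Proof of Lemma 4

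The weak signal holds $d-1$ digits. On each round trip, every digit is read from the feedback and moved to the next more significant place, with a sharper reader at each place. The last reading is a hard decision.

*Construction.* For $1\le j\le d$ put
$$\Lambda=\sqrt{\log(1/\sigma)},\qquad A_j=16\Lambda(4L)^{j-1},\qquad\delta_j=\sigma^{2^{j-d}}.$$
Then $\delta_{j+1}=\delta_j^2$, $\delta_d=\sigma$, and $\sigma^2/\delta_1=\sigma^{\beta_d}$.

Let $\langle x\rangle$ be the integer nearest to $x$. Define the hard readers
$$Q_1(x)=Q\big(x-A_1\langle x/A_1\rangle\big),\qquad Q_j(x)=\langle x/A_{j-1}\rangle\bmod L\quad(2\le j\le d).$$
Let $\mathcal D_j$ be the set of jumps of $Q_j$. For small $\sigma$ it has at most $L$ points in any unit interval. For $j\ge2$ it equals $A_{j-1}(\mathbb Z+\frac12)$.

For $j<d$, let the soft reader $\bar Q_j(x)$ be the average of $Q_j$ over $[x-\delta_j,x+\delta_j]$. It takes values in $[0,L-1]$ and is $(L/\delta_j)$-Lipschitz. It equals $Q_j$ at distance more than $\delta_j$ from $\mathcal D_j$. Define
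$$m(x)=\sum_{j=1}^{d-1}A_j\bar Q_j(x),\qquad X_i^\circ=m(T_{i-\tau}),\qquad T_i=X_i^\circ+\tilde U_i,$$
with $X_i^\circ=0$ for $i\le\tau$. Finally set
$$K_i=Q_d\big(T_{i+(d-1)\tau}\big)\quad(i\le n-d\tau),$$
and $K_i=0$ otherwise. Property 1 is immediate. Note that $T_i=Y_i^\circ+\sigma\tilde V_i$.

*Reading a digit.* For $1\le j<d$, let $\mathcal B_{j,i}$ be the event that $\operatorname{dist}(T_i,\mathcal D_l)\le\delta_l$ for some $l$ with $j\le l<d$. At times $i\le0$, take this event to be empty and all digits to be zero. For small $\sigma$ we have $\operatorname{Var}\tilde U_i\le2$, so
$$\Pr\{|\tilde U_i|>A_1/4\}\le2\sigma^4 .$$

Let $2\le j\le d$. Suppose that $|\tilde U_i|\le A_1/4$ and that $\mathcal B_{j-1,i-\tau}$ does not occur. Then the digits of $X_i^\circ$ in places $l\ge j-1$ are integers. The noise and the lower places contribute at most
$$A_1/4+(L-1)\sum_{l\le j-2}A_l\le A_{j-1}/4$$
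in absolute value. For $l\ge j$, the ratio $A_l/A_{j-1}$ is a multiple of $L$. Hence
$$Q_j(T_i)=Q_{j-1}(T_{i-\tau}),\qquad\operatorname{dist}(T_i,\mathcal D_j)\ge A_{j-1}/4>1.\tag{14}$$

*Borderline readings.* Given $(N^{i-1},\tilde V)$, the variable $T_i$ is Gaussian with variance $1$. So it lies within $\eta\le1$ of $\mathcal D_j$ with conditional probability $O(\eta)$. The event $\mathcal B_{j-1,i-\tau}$ is determined by the conditioning.

Put $p_0=1$ and $p_j=\max_i\Pr(\mathcal B_{j,i})$. By (14),
$$\Pr\{\operatorname{dist}(T_i,\mathcal D_j)\le\eta\}\lesssim\eta\,p_{j-1}+\sigma^4\qquad(1\le j\le d).$$
Both $\delta_j$ and $p_j$ are nonincreasing in $j$, so a union bound gives $p_j\lesssim\delta_jp_{j-1}+\sigma^4$. By induction,
$$p_{j-1}\lesssim\delta_1\cdots\delta_{j-1}=\delta_j/\delta_1 .$$
Therefore
$$\Pr\{\operatorname{dist}(T_i,\mathcal D_j)\le\eta\}\lesssim\eta\,\delta_j/\delta_1\qquad(\sigma\le\eta\le1,\ 1\le j\le d).\tag{15}$$

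*Property 2.* With probability $1-O(\delta_1)$, no soft reading is borderline and $|\tilde U|\le A_1/4$ at all of the times $i-\tau,i,\dots,i+(d-1)\tau$ that lie in the block. Then $X_i^\circ\in A_1\mathbb Z$, so $Q_1(T_i)=Q(\tilde U_i)$. Repeated use of (14) gives $K_i=Q(\tilde U_i)$. This equals $Q(N_i)$ with probability $1-o(1)$, uniformly, because $\tilde V_i$ has bounded variance.

*Property 3.* For a suitable constant $c$, we have $|T_i-Y_i^\circ|\le c\sigma\Lambda$ outside an event of probability $O(\sigma^4)$. For $j<d$ and small $\sigma$, we have $c\sigma\Lambda\le\sqrt\sigma\le\delta_j$. Outside that event, $\bar Q_j(T_i)$ and $\bar Q_j(Y_i^\circ)$ can therefore differ only if $\operatorname{dist}(T_i,\mathcal D_j)\le2\delta_j$. By (15),
$$\mathbb E\big(\bar Q_j(T_i)-\bar Q_j(Y_i^\circ)\big)^2\lesssim\Big(\frac{\sigma\Lambda}{\delta_j}\Big)^2\frac{\delta_j^2}{\delta_1}+\sigma^4\lesssim\Lambda^2\sigma^{\beta_d}.$$
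Thus $\Delta_i=m(T_i)-m(Y_i^\circ)$ satisfies $\mathbb E\Delta_i^2\lesssim\Lambda^4\sigma^{\beta_d}$.

For $i\le\tau$ we have $Y_i^\circ=N_i$. For $i>\tau$,
$$Y_i^\circ-m(Y_{i-\tau}^\circ)=N_i+\Delta_{i-\tau},$$
and the two terms on the right are independent. The chain rule and the Gaussian entropy bound give
$$h(Y^\circ)-h(N)\le\frac12\sum_i\mathbb E\Delta_i^2\lesssim n\Lambda^4\sigma^{\beta_d}.$$

For the hard reader, (15) with $j=d$ and $\eta=c\sigma\Lambda$ gives
$$\Pr\{Q_d(T_i)\ne Q_d(Y_i^\circ)\}\lesssim\Lambda\sigma^2/\delta_1=\Lambda\sigma^{\beta_d}.$$
By Fano's inequality, $H(K_i\mid Y^\circ)\lesssim\Lambda^3\sigma^{\beta_d}$. Summing over $i$ and adding the two estimates proves property 3. ∎
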